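\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{\Large The Exact Convergence Rate of Stochastic Multi-Gradient Descent\\
with Linearly Growing Mini-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth nonconvex problems with $M$ objectives, \citet{chen2026} proved that
stochastic multi-gradient descent (SMG), run for $T$ iterations with a constant
stepsize and linearly growing mini-batches, outputs a point whose expected squared
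Pareto-stationarity (PS) measure is $O(M\log T/T)$. For the same algorithm, output
rule and assumptions, this note shows that the worst-case rate for $T\ge M$ is
\[
 \Theta\left(\frac1T\left[\frac{M}{\log(e+M/\log T)}+\ell_M^2\log T\right]\right),
 \qquad \ell_M:=\frac{\log(8M)}{\log\log(8M)}.
\]
The coefficient of $\log T/T$ therefore falls from $M$ to $\ell_M^2$, and it can fall
no further. If the per-sample noise is bounded at the initial point, the first term
disappears. These upper bounds follow from a theorem for general stepsize and
batch-size schedules, which contains the earlier theorem up to an absolute constant.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{Two ideas drive the improvement. To bound the PS measure,
it is enough that a mini-batch be accurate for all objectives with a \emph{small}
probability. Moreover, per-sample smoothness ties the outliers at every iterate to
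those at the initial point, so their variance is charged only once.}}
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 90C29, 90C15, 90C26, 90C60.

\noindent{\bf Keywords:} multi-objective optimization, stochastic multi-gradient
descent, Pareto stationarity, growing mini-batches, lower bounds.

\section{Introduction}

The multi-gradient descent algorithm (MGDA) treats several objectives at once by
stepping against the shortest vector in the convex hull of their gradients
\citep{fliege2000,desideri2012}. SMG applies this rule to mini-batch gradients
\citep{mercier2018,liu2024}. The rule is nonlinear, so the step is biased, and SMG
compensates by enlarging its batches.

With $M$ objectives and linear batch growth, \citet{chen2024} bounded the squared PS
measure after $T$ iterations by $\widetilde O(T^{-1/4})$, and \citet{chen2026} improved
this to $O(M\log T/T)$. The factor $M$ arises from adding the variances of all
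objectives at every iteration. Some dependence on $M$ is to be expected, because one
outlier in one objective can put the origin in the convex hull and cancel the step.

This note determines that dependence. Theorem~\ref{thm:general} strengthens Theorem~1
of \citet{chen2026}. For linear growth it replaces the product $M\log T$ by a sum that
is at most $M+\ell_M^2\log T$ (Corollary~\ref{cor:linear}). Theorem~\ref{thm:lower}
gives lower bounds that match jointly in $M$ and $T$, including the iterated logarithm,
both for the output and for the best iterate (Corollary~\ref{cor:exact}).

Section~\ref{sec:setting} fixes the setting and proves three lemmas.
Section~\ref{sec:convergence} contains the convergence results,
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:comparison} tabulates the rates, and
Appendix~\ref{app:lower} constructs the hard instances.

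\section{Problem setting and notation}
\label{sec:setting}

We work in the setting of \citet{chen2026}. There are $M\ge2$ objectives and a finite
dataset $S$. Datum $z$ has loss $f_{z,m}:\R^p\to\R$ for objective
$m\in[M]:=\{1,\dots,M\}$. With $\E_z$ denoting the average over $S$, the empirical
objectives and the per-sample noise are
\[
 f_{S,m}(x):=\E_z f_{z,m}(x),\qquad
 \xi_{z,m}(x):=\nabla f_{z,m}(x)-\nabla f_{S,m}(x).
\]
Norms are Euclidean, logarithms are natural, $a_+:=\max\{a,0\}$, and $\Delta^M$ is the
probability simplex. The letter $C$ denotes absolute constants. We set
\[
 \Lambda:=\log(8M),\qquad \ell_M:=\frac{\Lambda}{\log\Lambda},\qquad
 \varphi(\omega):=1+\frac{\omega}{\log(e+\omega)}.
\]
Note that $\Lambda>e$, $\Lambda^{3/2}\le3\ell_M^2$ and $\Lambda^{5/2}\le CM$.

\begin{definition}[Squared empirical PS measure]
$R_S(x):=\min_{\lambda\in\Delta^M}\big\|\sum_m\lambda_m\nabla f_{S,m}(x)\big\|^2$.
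\end{definition}

\subsection{Stochastic multi-gradient descent}

The initial point $x_0$, the stepsizes $\alpha_t>0$ and the batch sizes $B_t\ge1$ are
deterministic. Iteration $t$ draws $B_t$ data uniformly with replacement from $S$,
independently of the past $\cF_t$. Let $q_{t,m}$ be the batch average of
$\nabla f_{z,m}(x_t)$. The update is
\[
 \lambda_t\in\operatorname*{arg\,min}_{\lambda\in\Delta^M}
 \Big\|\sum_m\lambda_mq_{t,m}\Big\|,\qquad
 d_t:=-\sum_m\lambda_{t,m}q_{t,m},\qquad x_{t+1}:=x_t+\alpha_td_t .
\]
Write $A_t:=\sum_{j<t}\alpha_j$. The output is $x_\tau$, where $\tau$ is independent of
the batches and $\Pr(\tau=t)=\alpha_t/A_T$ for $0\le t<T$. Each iterate takes finitely
many values, so its functions have finite expectations.

\begin{assumption}[Smoothness and lower bounds]\label{ass:smooth}
Every $f_{z,m}$ has an $L$-Lipschitz gradient, and every $f_{S,m}$ is bounded below.
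\end{assumption}

\begin{assumption}[Variance]\label{ass:variance}
For some $\sigma>0$, almost surely $\E_z\|\xi_{z,m}(x_t)\|^2\le\sigma^2$ for all $t$
and $m$.
\end{assumption}

The conditional variance of $q_{t,m}$ equals $\E_z\|\xi_{z,m}(x_t)\|^2/B_t$, so these
are the assumptions of \citet{chen2026}. Let $\Gamma$ satisfy
$f_{S,m}(x_0)-\inf f_{S,m}\le\Gamma$ for at least one $m$, and define
\[
 V_T:=\sum_{t<T}\frac{\alpha_t}{B_t},\qquad
 U_T:=\max_{t<T}\frac{A_{t+1}}{B_t},\qquad
 D_T:=\Gamma+\sigma^2V_T .
\]
For nondecreasing batches, $U_T\le V_T$. For a constant stepsize and linear growth,
$U_T$ stays bounded while $V_T$ grows like $\log T$.

\subsection{Auxiliary lemmas}

Recall that the shortest vector $g$ in the convex hull of $g_1,\dots,g_M$ satisfies
\begin{equation}\label{eq:projection}
 \langle g,g_m\rangle\ge\|g\|^2\qquad\text{for all }m .
\end{equation}
The first lemma is the descent step of \citet{chen2026}, with constants adjusted to
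allow $\alpha_t\le1/L$. It does not involve $M$.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumptions~\ref{ass:smooth}--\ref{ass:variance}, if all $\alpha_t\le1/L$, then
$\sum_{t<T}\alpha_t\E\|d_t\|^2\le4D_T$, and $\E R_S(x_t)\le2LD_T$ for every $t<T$.
\end{lemma}

\begin{proof}
Let $f=f_{S,m}$ have initial gap at most $\Gamma$, and let
$e_t:=q_{t,m}-\nabla f(x_t)$. Smoothness and \eqref{eq:projection} give
\[
 f(x_{t+1})-f(x_t)
 \le-\alpha_t\|d_t\|^2+\alpha_t\|e_t\|\|d_t\|+\frac{\alpha_t}{2}\|d_t\|^2
 \le-\frac{\alpha_t}{4}\|d_t\|^2+\alpha_t\|e_t\|^2 .
\]
Take expectations and sum. This proves the first claim and also
$\E f(x_t)-\inf f\le D_T$. The second claim follows from
$R_S\le\|\nabla f\|^2\le2L(f-\inf f)$.
\end{proof}

The next lemma bounds from below the probability that $M$ sums are small together. Its
proof uses truncation in the manner of \citet{fuk1971}, at a level that a typical batch
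is allowed to exceed.

\begin{lemma}[Probability of an accurate batch]\label{lem:batch}
Let $(X_m,W_m)_{m\in[M]}$ be a random vector, with arbitrary dependence among its
coordinates, and let $\rho\ge0$ be a constant. Suppose that for every $m$,
\[
 \E X_m=0,\qquad \E X_m^2\le\sigma^2,\qquad W_m\ge0,\qquad \E W_m^2\le\sigma^2,\qquad
 |X_m|\le W_m+\rho .
\]
Define $\Psi(s):=\sum_m\E\min\{1,(W_m/s)^3\}$. Let the integer $B\ge1$ and the numbers
$k,s>0$ satisfy
\begin{equation}\label{eq:conditions}
 k\le\min\{\Lambda,B/2\},\qquad B\Psi(s)\le k,\qquad
 s^2\ge8\Lambda^{3/2}B\sigma^2,\qquad s\ge2\ell_M\rho .
\end{equation}
Then $B$ independent copies of the vector satisfy
$\Pr\big(\max_m\sum_{i=1}^BX_m^{(i)}\le8s\big)\ge\frac12\,4^{-k}$.
\end{lemma}

\begin{proof}
Let $\mathcal G:=\{\max_mW_m\le s\}$ and $\pi:=\Pr(\mathcal G^c)$. Then
$\pi\le\Psi(s)\le k/B\le1/2$, so all $B$ copies lie in $\mathcal G$ with probability
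$(1-\pi)^B\ge4^{-\pi B}\ge4^{-k}$. Condition on this event, and write $\Pr'$ and $\E'$
for the resulting probability and expectation. The copies remain independent, each with
the original law conditioned on $\mathcal G$. By $\E X_m=0$ and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:shift}
 B\,\E'X_m=-\frac{B\,\E[X_m\mathbf 1_{\mathcal G^c}]}{1-\pi}
 \le2\sigma\sqrt{kB}\le s .
\end{equation}
Put $\mu_m:=B\,\E[(W_m/s)^3\mathbf 1\{W_m\le s\}]$. By \eqref{eq:conditions},
\begin{equation}\label{eq:mu}
 \sum_m\mu_m\le k\le\Lambda,\qquad \mu_m\le\frac{B\sigma^2}{s^2}\le\frac1{8\Lambda}.
\end{equation}

Fix $m$. Define $\gamma$ by $e^{-\gamma}=\max\{\mu_m,1/(8M)\}$, so that
$2\le\gamma\le\Lambda$, and let $\theta:=\gamma/(2s)$. If $W_m\le\rho$, then
$|\theta X_m|\le\Lambda\rho/s\le\frac12\log\Lambda$, and we use
$e^u\le1+u+\frac12u^2e^{|u|}$. If $\rho<W_m\le s$, then $|\theta X_m|\le\gamma W_m/s$,
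so the terms of order at least three in the series for $e^{\theta X_m}$ sum to at most
$e^\gamma(W_m/s)^3$. Hence, everywhere on $\mathcal G$,
\[
 e^{\theta X_m}\le1+\theta X_m+\tfrac12\sqrt\Lambda\,\theta^2X_m^2+e^\gamma(W_m/s)^3 .
\]
Since $\Pr(\mathcal G)\ge1/2$, this inequality, \eqref{eq:conditions} and
\eqref{eq:shift} yield
\[
 B\log\E'e^{\theta X_m}
 \le\theta s+\sqrt\Lambda\,\theta^2B\sigma^2+2e^\gamma\mu_m
 \le\frac\gamma2+\frac{\gamma^2}{32\Lambda}+2\le2\gamma .
\]
By Markov's inequality,
$\Pr'(\sum_iX_m^{(i)}>8s)\le e^{2\gamma-4\gamma}\le\mu_m^2+(8M)^{-2}$. By
\eqref{eq:mu}, these probabilities sum over $m$ to at most $1/8+1/(64M)<1/2$.
\end{proof}

\begin{lemma}[From the stochastic direction to the PS measure]\label{lem:transfer}
Let Assumption~\ref{ass:variance} hold, and condition on $\cF_t$. Suppose that
$\|\xi_{z,m}(x_t)\|\le W_m(z)+\rho$ for all $z$ and $m$, where $W_m,\rho\ge0$ and
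$\E_zW_m^2\le\sigma^2$. If $k,s>0$ satisfy \eqref{eq:conditions} with $B=B_t$, then
\[
 R_S(x_t)\le4^{k+1}\,\E\big[\|d_t\|^2\mid\cF_t\big]+\frac{128s^2}{B_t^2}.
\]
\end{lemma}

\begin{proof}
We may assume $r:=\sqrt{R_S(x_t)}>0$. By \eqref{eq:projection}, there is a unit vector
$u$ with $\langle u,\nabla f_{S,m}(x_t)\rangle\ge r$ for all $m$. With
$X_m:=-\langle u,\xi_{z,m}(x_t)\rangle$,
\[
 \|d_t\|\ge\langle u,-d_t\rangle\ge\min_m\langle u,q_{t,m}\rangle
 \ge r-\frac1{B_t}\max_m\sum_{i=1}^{B_t}X_m^{(i)} .
\]
Lemma~\ref{lem:batch} gives
$\E[\|d_t\|^2\mid\cF_t]\ge\frac12\,4^{-k}(r-8s/B_t)_+^2$. Combine this with
$r^2\le2(r-8s/B_t)_+^2+2(8s/B_t)^2$.
\end{proof}

\section{Convergence to empirical Pareto stationarity}
\label{sec:convergence}

For $K\ge0$, measure the noise above level $K$ at the initial point by
\[
 \Sigma_K^2:=\sum_{m=1}^M\E_z\big(\|\xi_{z,m}(x_0)\|-K\big)_+^2 .
\]
Assumption~\ref{ass:variance} implies $\Sigma_K^2\le M\sigma^2$, even for $K=0$.

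\begin{theorem}[General stepsize and batch-size schedules]\label{thm:general}
Let Assumptions~\ref{ass:smooth}--\ref{ass:variance} hold, and let
$0<\alpha_t\le1/L$, $T\ge1$ and $k\in[1,\Lambda]$.
\begin{enumerate}
\item[(a)] For every $I\subseteq\{0,\dots,T-1\}$,
\[
 \sum_{t\in I}\alpha_t\E R_S(x_t)\le
 C\left[4^kD_T+M\sigma^2\sum_{t\in I}\frac{\alpha_t}{B_t\min\{k,B_t\}}\right].
\]
\item[(b)] For every $K\ge0$,
\[
 \E R_S(x_\tau)\le\frac{C}{A_T}\left[\big(4^k+\ell_M^2L^2U_T^2\big)D_T
 +\ell_M^2\sigma^2V_T+\Big(\frac{\Sigma_K^2}{k}+\ell_M^2K^2\Big)U_T\right].
\]
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{chen2026} states that
$\E R_S(x_\tau)\le(8\Gamma+(4+2M)\sigma^2V_T)/A_T$ when $\alpha_t\le1/(2L)$. Up to an
absolute constant, this is the case $k=1$, $I=\{0,\dots,T-1\}$ of part~(a). In
part~(b), the total variance multiplies $U_T/k$ in place of $V_T$.

\begin{proof}
(a) Apply Lemma~\ref{lem:transfer} with $W_m:=\|\xi_{z,m}(x_t)\|$, $\rho:=0$, and
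$k_t:=\min\{k,B_t/2\}$ in place of $k$. Since $\Psi(s)\le M\sigma^2/s^2$, the
conditions \eqref{eq:conditions} hold for
\[
 s^2:=B_t\sigma^2\max\{M/k_t,\,8\Lambda^{3/2}\}\le CB_t\sigma^2M/k_t .
\]
Thus $\E R_S(x_t)\le4^{k+1}\E\|d_t\|^2+CM\sigma^2/(B_tk_t)$. Multiply by $\alpha_t$,
sum over $I$, and use Lemma~\ref{lem:descent}.

\medskip
(b) Each $\xi_{z,m}$ is $2L$-Lipschitz. We may therefore use the same functions $W_m$
at every iteration:
\[
 W_m(z):=\big(\|\xi_{z,m}(x_0)\|-K\big)_+,\qquad \rho_t:=K+2L\|x_t-x_0\| .
\]
The associated function $\Psi$ is deterministic, continuous and nonincreasing on
$(0,\infty)$, and it tends to zero. Because
$\int_0^\infty2s\min\{1,(w/s)^3\}\,ds=3w^2$ for $w\ge0$,
\begin{equation}\label{eq:integral}
 \int_0^\infty2s\,\Psi(s)\,ds=3\Sigma_K^2 .
\end{equation}
Let $s_t:=\inf\{s>0:B_t\Psi(s)\le k\}$. When $B_t\ge2k$, Lemma~\ref{lem:transfer}
applies with $s=\max\{s_t,(8\Lambda^{3/2}B_t)^{1/2}\sigma,2\ell_M\rho_t\}$ and gives
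\begin{equation}\label{eq:onestep}
 \E R_S(x_t)\le4^{k+1}\E\|d_t\|^2+C\left[\frac{\ell_M^2\sigma^2}{B_t}
 +\frac{s_t^2+\ell_M^2K^2}{B_t^2}
 +\ell_M^2L^2\frac{\E\|x_t-x_0\|^2}{B_t^2}\right].
\end{equation}
After weighting by $\alpha_t$ and summing, the first two terms contribute at most
$C(4^kD_T+\ell_M^2\sigma^2V_T)$. It remains to treat the other two terms and the
iterations with $B_t<2k$. All sums below are over $t<T$.

\emph{Outliers.} Since $B_t\ge A_{t+1}/U_T$, every $\beta>0$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{t:B_t>\beta}\frac{\alpha_t}{B_t^2}
 \le\sum_t\frac{A_{t+1}-A_t}{\max\{\beta,A_{t+1}/U_T\}^2}
 \le\int_0^\infty\frac{da}{\max\{\beta,a/U_T\}^2}=\frac{2U_T}{\beta}.
\end{equation}
The choice $\beta=1/2$ gives $\sum_t\alpha_tK^2/B_t^2\le4K^2U_T$. Next, $0<s<s_t$
implies $\Psi(s)>0$ and $B_t>k/\Psi(s)$. By \eqref{eq:tail} and \eqref{eq:integral},
\begin{equation}\label{eq:outliers}
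 \sum_t\frac{\alpha_ts_t^2}{B_t^2}
 =\int_0^\infty2s\sum_{t:s_t>s}\frac{\alpha_t}{B_t^2}\,ds
 \le\frac{2U_T}{k}\int_0^\infty2s\,\Psi(s)\,ds=\frac{6U_T\Sigma_K^2}{k}.
\end{equation}

\emph{Displacement.} Let $a_t:=A_{t+1}^{-1}\sum_{j\le t}\alpha_j\|d_j\|$ and
$a_{-1}:=0$, so that $\|x_t-x_0\|/B_t\le U_Ta_t$. From
$\alpha_t\|d_t\|=A_{t+1}a_t-A_ta_{t-1}$ and $2a_ta_{t-1}\le a_t^2+a_{t-1}^2$, we get
\[
 2\alpha_t\|d_t\|a_t-\alpha_ta_t^2\ge A_{t+1}a_t^2-A_ta_{t-1}^2 .
\]
The right side telescopes to a nonnegative number. The Cauchy--Schwarz inequality then
gives $\sum_t\alpha_ta_t^2\le4\sum_t\alpha_t\|d_t\|^2$, which is the weighted Hardy
inequality \citep{copson1927}. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:hardy}
 \sum_t\alpha_t\frac{\E\|x_t-x_0\|^2}{B_t^2}\le16U_T^2D_T .
\end{equation}

\emph{Small batches.} If $B_t<2k$, then $A_{t+1}<2kU_T$. The stepsizes of these
iterations thus sum to at most $2kU_T$. By Lemma~\ref{lem:descent}, they contribute at
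most $4kLU_TD_T\le2(4^k+L^2U_T^2)D_T$ to $\sum_t\alpha_t\E R_S(x_t)$.

Adding all contributions and dividing by $A_T$ proves (b).
\end{proof}

From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only
on $L,\sigma,\Gamma$, the constant stepsize $\alpha$ and, where present, the constants
$b$ and $K$. These factors never depend on $M$, $T$, the dimension or the size of $S$.

\begin{corollary}[Linearly growing mini-batches]\label{cor:linear}
Let Assumptions~\ref{ass:smooth}--\ref{ass:variance} hold, with
$\alpha_t=\alpha\in(0,1/L]$ and $B_t\ge b(t+1)$ for some $b>0$. For every $T\ge2$,
\begin{equation}\label{eq:output}
 \E R_S(x_\tau)\lesssim\frac1T\left[\frac{M}{\log(e+M/\log T)}+\ell_M^2\log T\right].
\end{equation}
If $\|\xi_{z,m}(x_0)\|\le K$ for all $z$ and $m$, then
\begin{equation}\label{eq:bounded}
 \E R_S(x_\tau)\lesssim\frac{\ell_M^2\log T}{T}.
\end{equation}
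Without this extra condition, for every $T\ge M$,
\begin{equation}\label{eq:best}
 \min_{t<T}\E R_S(x_t)\lesssim\frac1T\left[\frac{M}{\log(e+M/\log T)}+\log T\right].
\end{equation}
The last bound also holds for an iterate drawn uniformly from
$\lfloor T/2\rfloor\le t<T$.
\end{corollary}

\begin{proof}
For $0<\omega\le2M$, the number $k:=\max\{1,\frac13\log(e+\omega)\}$ lies in
$[1,\Lambda]$, and $4^k\le4+\sqrt{e+\omega}$. Hence
\begin{equation}\label{eq:choice}
 4^k+\omega/k\le C\varphi(\omega).
\end{equation}
We have $A_T=\alpha T$, $U_T\le\alpha/b$ and $V_T\le\alpha(1+\log T)/b$.
Theorem~\ref{thm:general}(b) with $K=0$ gives
$T\,\E R_S(x_\tau)\lesssim(4^k+\ell_M^2)\log T+M/k$, and \eqref{eq:choice} with
$\omega=M/\log T$ proves \eqref{eq:output}. For \eqref{eq:bounded}, use $k=1$ and
$\Sigma_K=0$.

For \eqref{eq:best}, take $I=\{\lfloor T/2\rfloor,\dots,T-1\}$. Then $|I|\ge T/2$, and
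$B_t\ge bT/2\gtrsim k$ on $I$ because $T\ge M$. Theorem~\ref{thm:general}(a) gives
$\sum_{t\in I}\E R_S(x_t)\lesssim4^k\log T+M/k$, and \eqref{eq:choice} applies again.
\end{proof}

\begin{remark}[Source of the improvement]
The proof in \citet{chen2026} and the present proof share the descent step. They differ
in how they pass from $\|d_t\|$ to $R_S(x_t)$. For linear growth they compare as
follows.
\begin{center}\normalfont\small
\begin{tabular}{lll}
\toprule
 & Present proof & \citet{chen2026}\\
\midrule
Error controlled & One-sided, along one direction & Frobenius norm\\
Mode of control & With probability $\frac12\,4^{-k}$ & In mean square\\
Cost of the total variance & $M\sigma^2/k$ once, by \eqref{eq:outliers}
 & $M\sigma^2/B_t$ at each iteration\\
Cost of changes in the noise & $\ell_M^2\log T$, by \eqref{eq:hardy} & Not separated\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

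None of the bounds in Corollary~\ref{cor:linear} can be improved. Fix
$L,\sigma,\Gamma>0$. Let $\cP_M$ be the class of instances with $M$ objectives, of any
dimension and dataset size, that satisfy Assumption~\ref{ass:smooth} and
\[
 \sup_x\E_z\|\xi_{z,m}(x)\|^2\le\sigma^2,\qquad
 f_{S,m}(x_0)-\inf f_{S,m}\le\Gamma\qquad\text{for all }m .
\]

\begin{theorem}[Lower bounds for SMG]\label{thm:lower}
Let $\alpha_t=\alpha\in(0,1/L]$ and $M\ge2$.
\begin{enumerate}
\item[(a)] Let $B_0\le\dots\le B_{T-1}$ and $v:=T^{-1}(1+\sum_{t<T}1/B_t)$. Some
instance in $\cP_M$ satisfies
\[
 \E\min_{t<T}R_S(x_t)\gtrsim
 \min\Big\{1,\ v\,\varphi\Big(\frac{M}{vB_{T-1}}\Big)\Big\}.
\]
\item[(b)] Let $B_t=\lceil b(t+1)\rceil$ and $T\ge M$. Some instance in $\cP_M$ with
$\max_{z,m}\|\xi_{z,m}(x_0)\|\le\sigma$ satisfies
$\E R_S(x_\tau)\gtrsim\ell_M^2\log T/T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

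\begin{corollary}[Exact rates]\label{cor:exact}
Let $\alpha_t=\alpha\in(0,1/L]$. If $B_t=\lceil b(t+1)\rceil$ and $T\ge M\ge2$, then
\begin{align*}
 \sup_{\cP_M}\E R_S(x_\tau)
 &\asymp\frac1T\left[\frac{M}{\log(e+M/\log T)}+\ell_M^2\log T\right],\\
 \sup_{\cP_M}\min_{t<T}\E R_S(x_t)
 &\asymp\frac1T\left[\frac{M}{\log(e+M/\log T)}+\log T\right].
\end{align*}
If $B_t\equiv B$ and $T\ge B\ge M\ge2$, both suprema are $\asymp M/(B\log M)$.
\end{corollary}

\begin{proof}
We have $\E\min_tR_S(x_t)\le\min_t\E R_S(x_t)\le\E R_S(x_\tau)$. Also, rescaling
$\omega$ by a constant changes $\varphi(\omega)$ by at most a constant factor. For
linear growth, $v\asymp\log T/T$ and $M/(vB_{T-1})\asymp M/\log T$. Since $T\ge M$, the
minimum with $1$ in Theorem~\ref{thm:lower}(a) costs only a constant. The two parts of
Theorem~\ref{thm:lower} thus match \eqref{eq:output} and \eqref{eq:best}. For a
constant batch, $v\asymp1/B$, so the lower bound is of order $\varphi(M)/B$.
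Theorem~\ref{thm:general}(a) and \eqref{eq:choice} with $\omega=M$ give the matching
upper bound.
\end{proof}

\begin{remark}[Regimes and limits]
If $T\ge M$ and $\log T\le M^{0.9}$, the rate under linear growth is $M/(T\log M)$.
This is smaller than the earlier bound by a factor $\log M\log T$. If $\log T\ge M$,
the rate at the output is $\ell_M^2\log T/T$, which is smaller by a factor
$M/\ell_M^2$. With bounded noise at $x_0$, the latter gain holds at every horizon.

Under a variance bound alone, $M$ cannot be removed from the sampling cost. Indeed
$\varphi(\omega)\gtrsim\sqrt\omega$ and $v\ge1/T$. For the schedules in
Theorem~\ref{thm:lower}(a), a small squared PS measure $\varepsilon^2$ therefore
requires $TB_{T-1}\gtrsim M\varepsilon^{-4}$ in the worst case.
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{Stochastic MGDA.}
\citet{mercier2018} introduced stochastic gradients into MGDA, and \citet{liu2024}
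studied growing batches. \citet{chen2024} treated nonconvex objectives through the
H\"older continuity of the MGDA direction. The closest work is \citet{chen2026}, which
uses the Lipschitz continuity of the norm of that direction. The plan of first bounding
$\sum_t\alpha_t\E\|d_t\|^2$ and then passing to $R_S$ is taken from that paper. Its
$O(\log T/T)$ rate is the one listed for SMG in the December 2026 comparison of
\citet{yang2026}.

Other guarantees concern modified algorithms. These include gradient tracking
\citep{fernando2023}, a regularity test \citep{huang2026}, and variance reduction with
clipping \citep{zhuo2026}. \citet{yang2026} obtains $O(1/T)$ when the batches are
adapted so that a relative-error condition holds at every iteration.
\citet{chayti2026} analyze a momentum method whose terms linear in $M$ become
logarithmic under sub-Gaussian noise. Our bound \eqref{eq:output} is for unmodified SMG
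and needs only second moments. Our lower bounds concern SMG alone.

\paragraph{Lower bounds for stochastic gradient descent.}
\citet{drori2020} showed that noise in fresh coordinates can raise an objective without
changing its gradient at the iterates, and they used smooth interpolation to keep the
objective bounded below. Lemma~\ref{lem:simulation} adapts their idea to mini-batches
from a fixed dataset. The $M$-independent term $v$ in Theorem~\ref{thm:lower}(a) is
this single-objective effect, and we do not claim it as new. The new part is the
dependence on $M$. The interpolation step is the convex-envelope proof of Ilmanen's
lemma \citep{fathi2010,azagra2018}.

\paragraph{Maxima of sample means.}
Sharp bounds on the expected maximum of many sample means are studied by
\citet{basu2025} and \citet{chang2026}. Lemma~\ref{lem:batch} concerns a low quantile
of the maximum. In this respect it resembles the small-deviation inequality of
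\citet{feige2006}.

\section{Conclusion}
\label{sec:conclusion}

For a constant stepsize and linear batch growth, the worst-case rate of SMG is now
known jointly in $M$ and $T\ge M$. The coefficient of $\log T/T$ is $\ell_M^2$ at the
standard output and is constant at the best iterate. The remaining cost of having many
objectives is an additive term of order at most $M/T$. The hard instances depend on the
horizon and have large dimension. We have not determined the rate in a fixed dimension,
nor the sharp dependence on $L,\sigma,\Gamma,\alpha$ and $b$.

\appendix
\section{Comparison with prior SMG rates}
\label{app:comparison}

The table lists bounds on the expected squared PS measure for a constant stepsize and
$T\ge M$. In the third row, the noise at $x_0$ is bounded by a fixed $K\ge\sigma$.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Batches & Point & \citet{chen2026} & This note\\
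\midrule
Linear & Output & $O(M\log T/T)$ &
$\Theta\big(\frac{M}{T\log(e+M/\log T)}+\frac{\ell_M^2\log T}{T}\big)$\\
Linear & Best iterate & $O(M\log T/T)$ &
$\Theta\big(\frac{M}{T\log(e+M/\log T)}+\frac{\log T}{T}\big)$\\
Linear, bounded noise at $x_0$ & Output & $O(M\log T/T)$ &
$\Theta(\ell_M^2\log T/T)$\\
Constant, $M\le B\le T$ & Either & $O(M/B)$ & $\Theta(M/(B\log M))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the lower bounds}
\label{app:lower}

Throughout this appendix, $\alpha_t=\alpha\le1/L$, the batch sizes are nondecreasing,
and $\kappa:=L\alpha^2\sigma^2/16$. We first reduce the task to one dimension, with an
objective that may change slowly over time.

\subsection{Simulating a time-varying objective}

A \emph{scalar model} consists of functions $h_t:\R\to[0,\infty)$ for $0\le t<T$ and
noise functions $\eta_{\zeta,m}:\R\to\R$ for $m\in[M]$, where $\zeta$ is uniform on a
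finite set. We require:
\begin{enumerate}
\item[(S1)] Each $h_t'$ is $(L/2)$-Lipschitz, $h_0(0)\le\Gamma$, and
$\sup_w|h_{t+1}(w)-h_t(w)|\le\kappa/B_t$ for $t<T-1$.
\item[(S2)] Each $\eta_{\zeta,m}$ is $(L/2)$-Lipschitz, and $\eta_{\zeta,1}\equiv0$.
For all $w$, $\E\eta_{\zeta,m}(w)=0$ and $\E\eta_{\zeta,m}(w)^2\le\sigma^2/2$.
\end{enumerate}
Such a $\zeta$ can encode finitely many independent Bernoulli variables with rational
means.

At time $t$, draw $B_t$ fresh copies of $\zeta$, and let $\bar\eta_{t,m}$ be the
average of the corresponding noise functions. Starting from $w_0=0$, set
$w_{t+1}:=w_t-\alpha g_t$, where $g_t$ is the point closest to zero in the interval
spanned by the $M$ \emph{sampled slopes} $h_t'(w_t)+\bar\eta_{t,m}(w_t)$. Since the
first objective has no noise,
\begin{equation}\label{eq:between}
 g_t\text{ always lies between }0\text{ and }h_t'(w_t).
\end{equation}

\begin{lemma}[Simulation]\label{lem:simulation}
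For every scalar model there is an instance in $\cP_M$ on which SMG can be coupled with
$(w_t)$ as follows. On an event that has probability at least $1/2$ and is independent
of $(w_t)$, we have $R_S(x_t)=h_t'(w_t)^2$ for all $t<T$. If all
$\eta_{\zeta,m}(0)=0$, then all $\|\xi_{z,m}(x_0)\|\le\sigma$.
\end{lemma}

\begin{proof}
Let $N:=(\sum_{t<T}B_t)^2$, write $x=(w,y)\in\R\times\R^N$, and take $x_0=0$. Consider
the vector in $\R^N$ that has $B_j$ entries equal to $\alpha\sigma/(\sqrt2B_j)$ for
each $j<t$, and zeros elsewhere. Let $\mathcal Y_t$ be the set of its signed
permutations. Sorting absolute values does not increase the distance between two
vectors, and the entries above are nonincreasing in $j$. So for $s\le t$,
$y'\in\mathcal Y_s$ and $y''\in\mathcal Y_t$,
\[
 \|y'-y''\|^2\ge\frac{\alpha^2\sigma^2}{2}\sum_{s\le j<t}\frac1{B_j},
 \qquad\text{and hence}\qquad \sup|h_t-h_s|\le\frac L8\|y'-y''\|^2 .
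\]
Taking extrema over $t<T$ and $y'\in\mathcal Y_t$, define
\[
 \phi^+(w,y):=\min\Big\{h_t(w)+\frac L4\|y-y'\|^2\Big\},\qquad
 \phi^-(w,y):=\max\Big\{h_t(w)-\frac L4\|y-y'\|^2\Big\}.
\]
Since $\|y-y'\|^2+\|y-y''\|^2\ge\frac12\|y'-y''\|^2$, we have
$\max\{\phi^-,0\}\le\phi^+$.

We use the following fact \citep[Theorem~2.3]{azagra2018}: if a real function $F\ge0$
on a Euclidean space satisfies $F(x+u)+F(x-u)-2F(x)\le L\|u\|^2$ for all $x,u$, then
its convex envelope $\operatorname{conv}F$ has an $L$-Lipschitz gradient. This applies
to $F:=\phi^++\frac L4\|\cdot\|^2$, because $F-\frac L2\|\cdot\|^2$ is a minimum of
concave functions. Set $\phi:=\operatorname{conv}F-\frac L4\|\cdot\|^2$. Then
$\phi+\frac L4\|\cdot\|^2$ is convex and $\phi-\frac L4\|\cdot\|^2$ is concave, so
$\nabla\phi$ is $(L/2)$-Lipschitz.

The function $\max\{\phi^-,0\}+\frac L4\|\cdot\|^2$ is a convex minorant of $F$, so
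$\max\{\phi^-,0\}\le\phi\le\phi^+$. For $y'\in\mathcal Y_t$ this gives
$|\phi(w,y)-h_t(w)|\le\frac L4\|y-y'\|^2$ for all $(w,y)$. Therefore
\begin{equation}\label{eq:jet}
 \phi\ge0,\qquad \phi(0)\le\Gamma,\qquad
 \nabla\phi(w,y')=(h_t'(w),0)\quad\text{for }y'\in\mathcal Y_t .
\end{equation}

Let $S$ consist of all triples $z=(\zeta,i,\varsigma)$ with $i\in[N]$ and
$\varsigma\in\{-1,1\}$, and set
\[
 f_{z,m}(w,y):=\phi(w,y)+\int_0^w\eta_{\zeta,m}(u)\,du
 +\frac{\sigma}{\sqrt2}\,\varsigma y_i .
\]
Then $f_{S,m}=\phi$ for all $m$, and
$\|\xi_{z,m}(w,y)\|^2=\eta_{\zeta,m}(w)^2+\sigma^2/2$. So the instance lies in $\cP_M$,
and the last claim of the lemma holds.

Drive $(w_t)$ by the $\zeta$-components of the data that SMG samples. By a union bound,
all sampled indices $i$ are distinct with probability at least $1/2$. This event is
independent of the $\zeta$-components. On it, $x_t=(w_t,y_t)$ with
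$y_t\in\mathcal Y_t$, by induction on $t$. Indeed, by \eqref{eq:jet}, the $w$-components
of the $q_{t,m}$ are the sampled slopes, and their $y$-components coincide. So the
$w$-component of $d_t$ is $-g_t$, and the step sets $B_t$ unused coordinates of $y$ to
$\pm\alpha\sigma/(\sqrt2B_t)$. Finally, $R_S(x_t)=\|\nabla\phi(x_t)\|^2=h_t'(w_t)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

The objective is a ramp whose foot recedes slowly. Outliers cancel so many steps that
the iterate does not reach the foot.

Write $\bar B:=B_{T-1}$ and $\omega:=M/(v\bar B)$. Since $v\ge1/\bar B$, we have
$\omega\le M$. Define $G>0$ by $G^2:=\epsilon\min\{1,v\varphi(\omega)\}$, where
$\epsilon>0$ is sufficiently small in terms of $L,\sigma,\Gamma,\alpha$. In particular,
$2G^2/L\le\Gamma/3$. By Lemma~\ref{lem:simulation}, it suffices to give a scalar model
in which, with probability at least $1/2$, $h_t'(w_t)=G$ for all $t<T$.

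\paragraph{Objective.}
Let $\chi(u):=\int_{-\infty}^u\min\{G,La_+/2\}\,da$ and
\[
 h_t(w):=\chi\Big(w+\frac1G\Big(\Gamma+\kappa\sum_{j<t}\frac1{B_j}\Big)\Big).
\]
Condition (S1) holds because $\chi$ is $G$-Lipschitz and $\chi(0)=0$. Put
$\kappa':=\min\{\kappa/2,\Gamma/3\}$ and $\delta_t:=\kappa'(v+1/B_t)$. Monotonicity of
the batches gives $tv\le1+\sum_{j<t}1/B_j$, so
$\sum_{j<t}\delta_j\le\Gamma/3+\kappa\sum_{j<t}1/B_j$. As $\chi'=G$ on
$[2G/L,\infty)$,
\begin{equation}\label{eq:ramp}
 h_t'(w_t)=G\qquad\text{whenever}\qquad -Gw_t\le\frac\Gamma3+\sum_{j<t}\delta_j .
\end{equation}
Let $\omega_0$ be a large absolute constant. If $\omega\le\omega_0$, take all noise
functions to be zero. For small $\epsilon$ we have $\alpha G^2\le\kappa'v$, and
$-Gw_t\le\alpha G^2t$ by \eqref{eq:between}. So \eqref{eq:ramp} applies at all times.

\paragraph{Noise.}
Now let $\omega>\omega_0$, so that $M>\omega_0$, and put $k:=\lceil\log\omega\rceil$.
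Then $\varphi(\omega)\le3\omega/k$, and so
\begin{equation}\label{eq:G}
 G^2\le\frac{3\epsilon v\omega}{k}=\frac{3\epsilon M}{k\bar B}.
\end{equation}
Let $\mathcal B:=\{1,2,4,8,\dots\}\cap[\bar B/(2M),\bar B]$, which has at most
$2+\log_2M$ elements. For $m\ge2$ and $\beta\in\mathcal B$, let $\zeta_{m,\beta}$ be
independent Bernoulli variables with means $p_\beta:=k/((M-1)\beta)$. Define the
constant functions
\[
 \eta_{\zeta,m}:\equiv-4G\sum_{\beta\in\mathcal B}\beta\,(\zeta_{m,\beta}-p_\beta).
\]
Since $k\le1+\log M$, a large $\omega_0$ ensures that $p_\beta\le1$ and that the
centering term satisfies $4G\sum_\beta\beta p_\beta=4G|\mathcal B|k/(M-1)\le G$. By
\eqref{eq:G}, the variance is at most
$16G^2\sum_\beta\beta^2p_\beta\le32G^2k\bar B/(M-1)\le192\epsilon$. So (S2) holds for
small $\epsilon$.

\paragraph{Cancelled steps.}
Suppose $B_t\ge\bar B/M$. The power of two $\beta\in(B_t/2,B_t]$ lies in $\mathcal B$.
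If some sample in the batch has $\zeta_{m,\beta}=1$ for some $m$, then the $m$-th
sampled slope is at most $G+G-4G\beta/B_t<0$. The first sampled slope is nonnegative,
so $g_t=0$. Let $I_t$ be the indicator that no such sample occurs. Then
\[
 \E I_t=(1-p_\beta)^{(M-1)B_t}\le e^{-k}\le1/\omega,
\]
and \eqref{eq:G} gives $G^2\E I_t\le3\epsilon v$. If instead $B_t<\bar B/M$, set
$I_t:=1$. Then \eqref{eq:G} gives $G^2\E I_t\le3\epsilon/B_t$. In both cases
$2\alpha G^2\E I_t\le\delta_t$ for small $\epsilon$.

The $I_t$ are independent, and $\E e^{I_t}\le e^{2\E I_t}$. Hence
$\exp\sum_{j<t}\big(I_j-\delta_j/(\alpha G^2)\big)$ is a nonnegative supermartingale
that starts at $1$. By the maximal inequality, it stays below $e$ with probability at
least $1-1/e$. On that event, for all $t$,
\[
 -Gw_t\le\alpha G^2\sum_{j<t}I_j\le\alpha G^2+\sum_{j<t}\delta_j
 \le\frac\Gamma3+\sum_{j<t}\delta_j ,
\]
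so \eqref{eq:ramp} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Time is divided into order $\log T$ epochs. In each epoch, the iterate first travels to
a place where every noisy objective sees order one outlier per batch on average. Some
objective then typically sees order $\ell_M$ outliers, which stalls the iterate on a
slope of order $\ell_M/\sqrt t$.

Let $M_0$ be sufficiently large in terms of $L,\alpha,b$. If $M<M_0$, then
$\ell_M\lesssim1$, and the ramp above with zero noise functions and
$G^2=\epsilon\min\{1,v\}$ proves the claim. So assume $T\ge M\ge M_0$.

Let $\mathcal N$ be the set of powers of $4$ in $[\sqrt M,T/4]$, and let
$J:=\lfloor\ell_M/2\rfloor$. For large $M_0$ we have $|\mathcal N|\gtrsim\log T$, and
all $n\in\mathcal N$ and $t\in[n,3n)$ satisfy
\begin{equation}\label{eq:large}
 bn\le B_t\le5bn,\qquad J\ge\max\{32,10b\},\qquad
 J^2\le b\sqrt M\le bn,\qquad 8J\le\alpha Ln .
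\end{equation}
With a new small constant $\epsilon>0$, define
\[
 c_n:=\epsilon\sqrt n,\qquad u_n:=\frac{c_n}{J},\qquad
 \gamma_n:=\frac{4c_n}{\alpha n},\qquad r_n:=\frac{JLc_n}{160bn}.
\]
These are the destination in epoch $n$, a tolerance around it, the travel slope and the
stalling slope. By \eqref{eq:large},
\begin{equation}\label{eq:scales}
 4u_n\le c_n/8,\qquad 2\gamma_n/L\le u_n,\qquad r_n\le Lu_n,\qquad
 \alpha r_nn/M\le u_n/2 .
\end{equation}

\paragraph{Noise.}
The tent functions $\psi_n(w):=\frac L2(c_n/4-|w-c_n|)_+$ have disjoint supports,
because $c_{4n}=2c_n$. For $m\ge2$ and $n\in\mathcal N$, let $\zeta_{m,n}$ be
independent Bernoulli variables with means $1/n$, and set
\[
 \eta_{\zeta,m}(w):=-\sum_{n\in\mathcal N}(\zeta_{m,n}-1/n)\,\psi_n(w).
\]
These functions are centered and $(L/2)$-Lipschitz, and they vanish at $0$. Their
variance is at most $L^2\epsilon^2/64$, so (S2) holds for small $\epsilon$.

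\paragraph{Objective.}
Define a decreasing ramp and an increasing ramp by
\[
 P_n(w):=\int_w^\infty\min\Big\{\gamma_n,\frac L2(c_n-|u|)_+\Big\}du,\qquad
 H_n(w):=\int_{-\infty}^w\min\Big\{r_n,\frac L2(4u_n-|u-c_n|)_+\Big\}du .
\]
They satisfy $0\le P_n\le2c_n\gamma_n=8\epsilon^2/\alpha$ and
$0\le H_n\le8u_nr_n=L\epsilon^2/(20b)$. Choose $\epsilon$ so that both upper bounds are
at most $\kappa/(20b)$. The function $a(u):=(\min\{1,4u,4-4u\})_+$ is $4$-Lipschitz,
vanishes outside $(0,1)$, and equals $1$ on $[1/4,3/4]$. Set
\[
 h_t:=\sum_{n\in\mathcal N}\big[a(t/n-1)\,P_n+a(t/n-2)\,H_n\big].
\]
Then $h_0=0$, and at most one term is nonzero at any time. For $t\in[n,3n)$ we have
$\sup|h_{t+1}-h_t|\le\frac4n\cdot\frac{\kappa}{20b}\le\kappa/B_t$. At all other times
$h_{t+1}=h_t=0$, and the iterate does not move. So (S1) holds.

We show by induction over $n\in\mathcal N$ that, for every realization,
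\begin{equation}\label{eq:invariant}
 w_{2n}\in[c_n-u_n,c_n],\qquad
 w_t\in[c_n-4u_n,c_n]\quad\text{for }2n\le t\le3n .
\end{equation}

\paragraph{Travel phase, $n\le t<2n$.}
In the first epoch $w_n=0$. In later epochs, $w_n\in[\frac78c_{n/4},c_{n/4}]$ by
induction. By \eqref{eq:between}, $0\le w_{t+1}-w_t\le\frac12(c_n-w_t)$, so the iterate
is nondecreasing and never passes $c_n$. It can therefore meet only the tents
$\psi_{n/4}$ and $\psi_n$. Outliers make the noise smaller, so every $m$ satisfies
\[
 \bar\eta_{t,m}(w_t)\le\frac{L\epsilon}{4\sqrt n}\le\frac{\gamma_n}{2}.
\]
At least $n/2$ steps have $a(t/n-1)=1$. At such a step, if $w_t\le c_n-u_n$, then
$h_t'(w_t)=-\gamma_n$ by \eqref{eq:scales}. All sampled slopes are then at most
$-\gamma_n/2$, and the iterate advances by at least $\alpha\gamma_n/2=2c_n/n$. Since
$n/2$ such advances total at least $c_n$, we conclude that $w_{2n}\ge c_n-u_n$.

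\paragraph{Stalling phase, $2n\le t<3n$.}
By \eqref{eq:between},
\[
 0\le w_t-w_{t+1}\le\min\big\{\alpha r_n,\ \tfrac12(w_t-c_n+4u_n)\big\}.
\]
This completes the proof of \eqref{eq:invariant}. By \eqref{eq:scales}, it also shows
that $\psi_n(w_t)\ge Lc_n/16$ throughout the phase.

Let $N_{t,m}$ count the samples in batch $t$ with $\zeta_{m,n}=1$. If $N_{t,m}\ge J$
for some $m\ge2$, then
\[
 \bar\eta_{t,m}(w_t)\le-\Big(\frac{J}{5bn}-\frac1n\Big)\frac{Lc_n}{16}\le-r_n .
\]
Since $0\le h_t'(w_t)\le r_n$, this forces $g_t=0$. The counts are independent binomial
variables, and $J\le B_t$ by \eqref{eq:large}. Thus
\[
 \Pr(N_{t,m}\ge J)\ge\binom{B_t}{J}n^{-J}(1-1/n)^{B_t}\ge(b/J)^J4^{-5b}\ge M^{-2/3}.
\]
The last inequality holds for large $M_0$, because $J\log J\le\Lambda/2$ and
$J=o(\log M)$. Consequently $\Pr(g_t\ne0)\le\exp(-(M-1)M^{-2/3})\le1/M$, again for
large $M_0$.

By \eqref{eq:scales}, $\E[w_{2n}-w_{3n}]\le\alpha r_nn/M\le u_n/2$. By Markov's
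inequality, with probability at least $1/2$ the iterate stays in $[c_n-2u_n,c_n]$ for
the whole phase. On that interval $H_n'=r_n$, since $r_n\le Lu_n$. At least $n/2$ steps
have $a(t/n-2)=1$, so
\[
 \sum_{t=2n}^{3n-1}\E\,h_t'(w_t)^2\ge\frac{nr_n^2}{4}
 =\Big(\frac{JL\epsilon}{320b}\Big)^2\gtrsim\ell_M^2 .
\]
Summing over $n\in\mathcal N$ and applying Lemma~\ref{lem:simulation} gives
$\E R_S(x_\tau)\gtrsim\ell_M^2\log T/T$. \qed

\begin{thebibliography}{99}\small

\bibitem[Azagra et~al.(2018)]{azagra2018}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra (2018). Explicit formulas for $C^{1,1}$ and
$C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces.
\emph{Journal of Functional Analysis}, 274. arXiv:1706.02235.

\bibitem[Basu and Kuchibhotla(2025)]{basu2025}
S.~Basu and A.~K. Kuchibhotla (2025). Maximal inequalities for independent random
vectors. arXiv:2504.17885.

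\bibitem[Chang(2026)]{chang2026}
W.~Chang (2026). Worst-case maximal inequalities for heavy-tailed random vectors.
arXiv:2607.00261.

\bibitem[Chayti et~al.(2026)]{chayti2026}
E.~M. Chayti, A.~Mirrokni, and M.~Jaggi (2026). Geometry-aware multi-objective
optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773.

\bibitem[Chen(2026)]{chen2026}
L.~Chen (2026). Improved convergence rates for stochastic multi-gradient descent which
close the gap: A proof by AI. arXiv:2607.18174.

\bibitem[Chen et~al.(2024)]{chen2024}
L.~Chen, H.~Fernando, Y.~Ying, and T.~Chen (2024). Three-way trade-off in
multi-objective learning: Optimization, generalization and conflict-avoidance.
\emph{Journal of Machine Learning Research}, 25.

\bibitem[Copson(1927)]{copson1927}
E.~T. Copson (1927). Note on series of positive terms. \emph{Journal of the London
Mathematical Society}, 2.

\bibitem[D\'esid\'eri(2012)]{desideri2012}
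J.-A. D\'esid\'eri (2012). Multiple-gradient descent algorithm (MGDA) for
multiobjective optimization. \emph{Comptes Rendus Math\'ematique}, 350.

\bibitem[Drori and Shamir(2020)]{drori2020}
Y.~Drori and O.~Shamir (2020). The complexity of finding stationary points with
stochastic gradient descent. \emph{ICML}. arXiv:1910.01845.

\bibitem[Fathi and Zavidovique(2010)]{fathi2010}
A.~Fathi and M.~Zavidovique (2010). Ilmanen's lemma on insertion of $C^{1,1}$
functions. arXiv:1007.3463.

\bibitem[Feige(2006)]{feige2006}
U.~Feige (2006). On sums of independent random variables with unbounded variance and
estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35.

\bibitem[Fernando et~al.(2023)]{fernando2023}
H.~Fernando, H.~Shen, M.~Liu, S.~Chaudhury, K.~Murugesan, and T.~Chen (2023).
Mitigating gradient bias in multi-objective learning: A provably convergent approach.
\emph{ICLR}.

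\bibitem[Fliege and Svaiter(2000)]{fliege2000}
J.~Fliege and B.~F. Svaiter (2000). Steepest descent methods for multicriteria
optimization. \emph{Mathematical Methods of Operations Research}, 51.

\bibitem[Fuk and Nagaev(1971)]{fuk1971}
D.~Kh. Fuk and S.~V. Nagaev (1971). Probability inequalities for sums of independent
random variables. \emph{Theory of Probability and Its Applications}, 16.

\bibitem[Huang and Chen(2026)]{huang2026}
C.~Huang and L.~Chen (2026). Regularity-aware stochastic MGDA with adaptive per-iterate
conflict-avoidant update. arXiv:2607.15412.

\bibitem[Liu and Vicente(2024)]{liu2024}
S.~Liu and L.~N. Vicente (2024). The stochastic multi-gradient algorithm for
multi-objective optimization and its application to supervised machine learning.
\emph{Annals of Operations Research}, 339.

\bibitem[Mercier et~al.(2018)]{mercier2018}
Q.~Mercier, F.~Poirion, and J.-A. D\'esid\'eri (2018). A stochastic multiple gradient
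descent algorithm. \emph{European Journal of Operational Research}, 271.

\bibitem[Yang(2026)]{yang2026}
L.~Yang (2026). A per-objective adaptive sampling algorithm for finite-sum
multiobjective optimization. arXiv:2612.38561.

\bibitem[Zhuo et~al.(2026)]{zhuo2026}
F.~Zhuo, Y.~Yang, and Y.~Zhou (2026). ClipVR-MGDA: Optimal stochastic algorithm for
generalized-smooth multi-objective optimization. arXiv:2612.12134.

\end{thebibliography}
\end{document}
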